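# HOW MANY NEW EXAMPLES CAN DATA FILTERING PRODUCE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data filtering uses $n$ trusted examples to extract further examples from a bulk mixture. We ask how many examples can be gained if the enlarged dataset must be close, as a whole, to an i.i.d. sample from the target. The target is separated from the rest of the bulk by a margin $\gamma$, and the dimension is unrestricted. We allow any procedure, including ones that know the bulk distribution and rewrite the trusted examples. For small $\gamma$, constant mixing weight and $n\ge\gamma^{-2}\log^8(1/\gamma)$, we show that the worst-case gain is
$$\Theta\big(\gamma^2n/\log(\gamma^2n)\big).$$
Appending the output of a known linear filter is therefore optimal up to a constant factor, and the square-root advantage familiar from sample amplification is absent. If the mixing weight is not disclosed and $10\le n\le c\gamma^{-2}/\log(1/\gamma)$, not even one extra example can be guaranteed.

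## 1 INTRODUCTION

The purpose of a data filter is to turn a small trusted dataset into a larger one. *Dimension-Free Data Filtering* (Anonymous, 2027; henceforth DFF) analyzes this process when the bulk distribution $\mathsf B$ is a mixture of a target $\mathsf S$ and a distribution $\mathsf O$ separated from it by a margin $\gamma$. Given $n$ trusted examples and enough bulk data, an example accepted by its filter is within total variation distance $\tilde O(1/(\gamma^2n))$ of $\mathsf S$.

That guarantee concerns one example at a time. To stand in for real data in every downstream use, a dataset must be close to an i.i.d. sample jointly. Adding up the individual errors certifies only about $\gamma^2n$ new examples, which is fewer than we started with.

There is reason to hope for more. Axelrod et al. (2020) showed that enlarging a sample can be much easier than learning its distribution. A distribution on $k$ points takes order $k$ examples to learn, yet $n$ examples can be turned into $n+\Omega(n/\sqrt k)$. The hard instances of DFF have $O(\gamma^{-2})$ points, so on those very instances one can gain $\Omega(\gamma n)$ examples. Is such a gain always available when the bulk data is there to help? We show that it is not, and we determine the correct order.

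### 1.1 Our results

**Model for amplification.** An *instance with margin $\gamma$* is a mixture $\mathsf B=p\mathsf S+(1-p)\mathsf O$ on the unit ball of a finite-dimensional Euclidean space, such that some $v$ with $\|v\|\le1$ has $\langle v,x\rangle>\gamma$ on $\mathsf S$ and $\langle v,x\rangle<-\gamma$ on $\mathsf O$. This is the model of DFF with $R=1$ and zero overlap.

An *$(n,m)$-amplifier* receives $\gamma$, a complete description of $\mathsf B$, and $n$ independent draws from $\mathsf S$. It outputs $n+m$ points. It may be randomized and computationally unbounded, and it need not keep its inputs. Its *error* is the total variation distance between the law of its output and $\mathsf S^{\otimes(n+m)}$.

Let $m^*(n,\gamma)$ be the largest $m$ for which some amplifier has error at most $1/4$ on every instance with margin $\gamma$ and $1/12\le p\le1/2$. Write $[x]_1=\max\{1,x\}$. The letters $c$ and $C$ denote positive absolute constants. Our main result is the following.

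**Theorem 1.** *Let $\gamma$ be sufficiently small, $n$ sufficiently large, and $0<p\le 1/2$. If*
$$m\ \ge\ C\left(\frac{\gamma^2n}{[\log(\gamma^2n)]_1}+\log^7 n\right),$$
*then every $(n,m)$-amplifier, even one that is told $p$, has error at least $0.9$ on some instance with margin $\gamma$ and weight $p$.*

The thresholds on $\gamma$ and $n$ are absolute constants. The filter of DFF supplies the matching amplifier (Proposition 7).

**Corollary 2.** *For sufficiently small $\gamma$ and all $n\ge\gamma^{-2}\log^8(1/\gamma)$,*
$$m^*(n,\gamma)=\Theta\left(\frac{\gamma^2n}{\log(\gamma^2n)}\right).$$

In this range, repeating, recombining or synthesizing examples improves on plain filtering by at most a constant factor in the worst case. The logarithm has a qualitative consequence. At a fixed small margin, $m^*/n\to0$, so no method can promise to enlarge a big trusted set by even one percent.

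**Scarce data.** The discrete amplifier above gains its first example at $n\approx1/\gamma$ on the instances of DFF. In general, almost $1/\gamma^2$ examples are needed.

**Theorem 3.** *For sufficiently small $\gamma$ and $10\le n\le c\gamma^{-2}/\log(1/\gamma)$, every $(n,1)$-amplifier that is not told $p$ has error at least $1/2$ on some instance with margin $\gamma$ and $1/12\le p\le1/2$. In particular, $m^*(n,\gamma)=0$.*

A finite bulk sample imposes a second limit, however large the trusted set is.

**Theorem 4.** *Let $\gamma$ be sufficiently small and $0<p\le1/2$. Suppose an $(n,m)$-amplifier knows $p$ but sees $\mathsf B$ only through $N_{\mathsf B}\ge\gamma^{-2}$ draws. If $m\ge C\gamma^2pN_{\mathsf B}$, it has error at least $0.9$ on some instance with margin $\gamma$ and weight $p$.*

For constant $p$ and $N_{\mathsf B}\le n$, this is tight up to a logarithm.

**A single downstream statistic.** DFF argues that filtering can lower a downstream error from $n^{-1/2}$ to about $1/n$. This is consistent with Theorem 1, because an average tolerates a few wrong examples. We show that this improvement cannot begin until $n\approx\gamma^{-4}$, long after the filter has become accurate.

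**Theorem 5.** *Let $\gamma\le1/5$, $0<p\le1/2$ and $n\ge1$. There are a bulk distribution $\mathsf B$ and a function $h$ with values in $[-1,1]$ such that every estimator of $\mathbb E_{\mathsf S}h$ from $\mathsf B$, $p$ and $n$ trusted examples errs by at least*
$$c\min\{n^{-1/2},\,1/(\gamma^2n)\}$$
*with probability at least $0.4$, on some instance with this bulk, margin $\gamma$ and weight $p$.*

The better of the trusted sample mean and the filtered mean attains this rate up to a logarithm.

### 1.2 Related work

Filtering is a form of learning from positive and unlabeled examples (Denis, 1998; Liu et al., 2002; Mansouri & Ben-David, 2025). Lower bounds in that literature, and in DFF, concern learning a classifier or a distribution. As the instances of DFF show, such a bound does not by itself rule out amplification.

Sample amplification was introduced by Axelrod et al. (2020), and Axelrod et al. (2024) developed its decision-theoretic foundations. In their standard families with $k$ parameters, the gain has order $n/\sqrt k$. Families with no advantage over learning are also known, including low-rank Gaussians (Axelrod et al., 2024) and parities (Bansal et al., 2026). Our results go beyond this work in three ways.

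1. The discrete lower bound, placed on $\gamma^{-2}$ points, limits the gain to $O(\gamma n)$. We obtain the optimal order, including its logarithm.
2. The low-rank and parity examples rest on exact linear dependence. They do not give polynomial bounds in $1/\gamma$: for instance, parities on $k$ bits admit only margin $2^{-\Omega(k)}$ (Forster, 2002).
3. Theorems 1 and 3 hold even though the amplifier knows a mixture that contains the target with constant weight.

**Borrowed ideas.** Checking that the outputs lie in the support and contain enough distinct points is the test of Axelrod et al. (2020). Lemma 8 is close to the consistent-hypothesis argument of Bansal et al. (2026), combined with the classical second-moment method (Ingster & Suslina, 2003). Lemma 11 conditions on part of a random independent set, as in Alon (1996). Section 5 uses the polynomial designs of Nisan & Wigderson (1994).

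## 2 PRELIMINARIES

Logarithms are natural unless marked otherwise. We use two standard tail bounds. If $Z$ is a sum of independent $[0,1]$-valued variables and $\mathbb EZ\le\mu$, then
$$\Pr[|Z-\mathbb EZ|\ge u]\le2e^{-u^2/(3\mu)}\quad(0\le u\le\mu),\qquad \Pr[Z\ge u]\le2^{-u}\quad(u\ge6\mu).\tag{1}$$

Our instances are combinatorial. The next lemma gives them a margin.

**Lemma 6.** *Let the points be $k$-subsets of a finite set $V$, together with an extra point $\star$. Fix $D$ and an integer $1\le t\le\min\{k,D\}$. For $T\subseteq V$ with $|T|\le D$, call $x$ negative if $x=\star$ or $|x\cap T|\ge t$, and positive otherwise. There is an injective embedding into the unit ball, independent of $T$, under which the two classes are separated with margin $1/(5\sqrt{kD})$.*

*Proof.* Map $x$ to $(\mathbf 1_x/\sqrt k,1,0)/\sqrt2$ and $\star$ to $(0,0,1)$. The vector
$$v=\frac1{\sqrt3}\left(-\frac{\mathbf 1_T}{\sqrt D},\ \frac{t-1/2}{\sqrt{kD}},\ -1\right)$$
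has norm at most one. It gives $x$ the score $(t-\frac12-|x\cap T|)/\sqrt{6kD}$ and gives $\star$ the score $-1/\sqrt3$. Since $2\sqrt6<5$, the claim follows. □

**A common bulk.** Suppose every $T$ in a family leaves the same number $Q\ge|\Omega|/2$ of positive points in a fixed point set $\Omega$. Let $\mathsf S$ be uniform on these points. Let $\mathsf B$ put mass $p/Q$ on each point of $\Omega$ and the remainder on $\star$. For $p\le1/2$ this is an instance with weight $p$, and $\mathsf B$ does not depend on $T$.

**Tests.** To bound the error from below, we draw $T$ at random and give a test that may depend on $T$. If genuine samples pass with average probability at least $a$, and the amplifier passes with average probability at most $b$, then its error is at least $a-b$ for some $T$. When bounding $b$, we may assume that the amplifier is deterministic.

Proofs omitted from the main text appear in the appendices.

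## 3 AMPLIFICATION BY FILTERING

Write $\mathsf B^f$ for $\mathsf B$ conditioned on $f=1$. We use Theorem 7 of DFF in the explicit form given in its Appendix D. Suppose $p\le1/2$ and $N_{\mathsf B}\ge\max\{4/(1-p),1/p\}\log(1/\delta)$. Then the filter $f$ trained on $N_{\mathsf S}$ trusted and $N_{\mathsf B}$ bulk examples satisfies, with probability at least $1-8\delta$,
$$d_{\rm tv}(\mathsf B^f,\mathsf S)\le C\left(\frac{[\log(\gamma^2(N_{\mathsf S}+N_{\mathsf B}))]_1}{\gamma^2}+\log\frac1\delta\right)\left(\frac1{N_{\mathsf S}}+\frac1{pN_{\mathsf B}}\right).\tag{2}$$

**Proposition 7.** *Let $1/12\le p\le1/2$, $n'\le n$ and $1\le m\le c\gamma^2n'/[\log(\gamma^2n')]_1$. There is an $(n,m)$-amplifier with error at most $1/4$ that uses only $2n'$ draws from $\mathsf B$ and does not need $p$.*

*Proof.* Train $f$ on $n'$ trusted and $n'$ bulk examples, with $\delta=1/100$. Output the $n$ trusted examples followed by the first $m$ unused bulk examples that $f$ accepts.

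For small $c$, the assumption $m\ge1$ makes $n'$ large enough for (2). With probability at least $0.92$ we then have $m\cdot d_{\rm tv}(\mathsf B^f,\mathsf S)\le0.1$. In that case $f$ accepts a bulk draw with probability at least $0.9p$, so the supply runs out with probability at most $0.01$. Given the trusted sample and $f$, the accepted draws from an unlimited supply are i.i.d. from $\mathsf B^f$. The error is therefore at most $0.08+0.1+0.01$. □

Corollary 2 follows from this proposition and Theorem 1. Indeed, $\gamma^2n\ge\log^8(1/\gamma)$ implies $\log^7n=O(\gamma^2n/\log(\gamma^2n))$.

## 4 LOWER BOUNDS ON AMPLIFICATION

Let $d$ be a large integer and put $K=n/d$. Assuming $K\ge\log^7d$, we construct instances with margin $1/(10\sqrt d)$ on which a gain of $CK/\log K$ is impossible. We treat $K\ge d^2$ first.

### 4.1 A warm-up

Additional genuine examples shrink the set of consistent targets. An amplifier cannot shrink this set without risking the loss of the true target.

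**Lemma 8.** *Let $\mathsf U$ be uniform on a finite set $\Omega$. Let $P$ be a random subset of density exactly $1-\epsilon$, and let $\mathsf S$ be uniform on $P$. For $\mathbf y\in\Omega^N$, put*
$$Z_N(\mathbf y)=\frac{\Pr_P[\mathbf y\in P^N]}{(1-\epsilon)^N},\qquad \chi_N=\mathbb E_{\mathsf U^{\otimes N}}Z_N^2 .$$
*If $\mathsf B$ does not depend on $P$, every $(n,m)$-amplifier has error at least $1-2\sqrt{\chi_{n+m}(1-\epsilon)^m}$ for some $P$.*

*Proof.* Let $N=n+m$. Accept $\mathbf y$ if $\mathbf y\in P^N$ and $Z_N(\mathbf y)\le\tau$. Averaged over $P$, a genuine sample has density $Z_N$. By Markov's inequality, it fails with probability at most $\chi_N/\tau$.

Suppose the amplifier were fed a sample from $\mathsf U^{\otimes n}$, independent of $P$. Its output would be independent of $P$, and would pass with probability at most $\tau(1-\epsilon)^N$. The true joint law of $P$ and the input is at most $(1-\epsilon)^{-n}$ times this product law. Hence the amplifier passes with probability at most $\tau(1-\epsilon)^m$. Optimizing over $\tau$ proves the lemma. □

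View $\Omega=[d]\times[g]$ as $d$ *groups* of size $g$. A *transversal* contains one element of each group. Let the negative set $T$ be a uniformly random transversal, so that $\epsilon=1/g$. Lemma 6 applies with $k=t=1$ and $D=d$, and we use the common bulk.

Two independent transversals share $J\sim\mathrm{Bin}(d,1/g)$ elements. Their complements therefore intersect in density $1-2\epsilon+J\epsilon/d$. For $\epsilon\le1/4$,
$$\chi_N=\mathbb E\left(\frac{1-2\epsilon+J\epsilon/d}{(1-\epsilon)^2}\right)^N\le\mathbb E\,e^{2NJ\epsilon/d}\le\exp\left(\frac dg\big(e^{2N\epsilon/d}-1\big)\right).\tag{3}$$

Suppose $K\ge d^2$. Take $g=\lceil20K/\log K\rceil$ and $m=12g$, which is at most $n$ for large $d$. For $N=n+m$ we have $2N\epsilon/d\le\frac15\log K$. Thus
$$\log\chi_N\le K^{-3/10}(\log K)/20\le1 .$$
By Lemma 8, the error is at least $1-2e^{-11/2}>0.9$.

### 4.2 Examples that are pairs

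When $K\ll d$, the warm-up family is too easy. It has so few points that the amplifier can repeat about $\sqrt n$ trusted examples without being noticed. We need many more points at the same margin, with no large supply of new points that are safe to output.

**Construction.** Assume $\log^7d\le K\le d^2$. Let $g\ge2$ be the least integer for which
$$\lambda:=\frac K{g^2-1}\le\frac{\log g}{20}.$$
For large $d$, this choice gives
$$g^2=\Theta(K/\log K),\qquad \log^3d\le g\le d,\qquad\lambda\ge1 .$$
In this subsection, $o(1)$ refers to $d\to\infty$ and is uniform in $K$.

Take a left and a right copy of $[d]\times[g]$. A point is an edge $(a,b)$ joining a left vertex to a right vertex. Choose independent uniform transversals $\alpha$ on the left and $\beta$ on the right, and make the edges of $\alpha\times\beta$ negative. Lemma 6, with $k=t=2$ and $D=2d$, gives margin $1/(10\sqrt d)$. There are always $Q=d^2(g^2-1)$ positive edges, so we can use the common bulk. Note that $n/Q=\lambda/d$.

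Set
$$m=2048g^2,\qquad \Delta=\lceil g^{3/4}\rceil,\qquad \rho=1-e^{-\lambda/d},\qquad\phi=e^{-\lambda},\qquad F=1+(g-1)\phi .$$
Then $g^{0.95}\le g\phi\le F\le2g\phi$, and $m\le n$ for large $d$.

Let $\mathbf x$ be the trusted sample and let $X$ be its set of distinct edges. A right vertex is *$\alpha$-free* if it has no $X$-neighbor in $\alpha$. A left vertex is *$\beta$-free* if it has no $X$-neighbor in $\beta$. The number $\nu=\mathbb E|X|$ does not depend on $(\alpha,\beta)$.

**Lemma 9.** *For every $(\alpha,\beta)$, with probability $1-o(1)$ the graph $X$ has the following properties, together with their versions with the two sides exchanged.*

- *(R1) Each right group has between $(1-g^{-1/4})F$ and $2F$ vertices that are $\alpha$-free.*
- *(R2) Each left vertex has at most $(1+g^{-1/4})\lambda F$ neighbors that are $\alpha$-free.*
- *(R3) Two distinct left vertices have at most $\sqrt g$ common neighbors. Each left vertex has at most $\sqrt g$ neighbors in any one group.*
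- *(R4) Every degree is at least $dg\rho-g^{0.7}$.*
- *(R5) Every set of at most $m/\Delta$ vertices spans at most $m/10$ edges.*
- *(R6) $|X|\le\nu+m/10$.*

*Also, with probability $1-o(1)$, the set $Y$ of distinct edges in a genuine sample of size $n+m$ satisfies:*

- *(V1) Every degree is at most $dg\rho+g^{0.7}$.*
- *(V2) $|Y|\ge\nu+0.8m$.*

The proof is a concentration argument and is given in Appendix A.

**The test.** Accept an output if all its points are positive edges and its edge set $Y$ satisfies (V1) and (V2). Genuine samples pass with probability $1-o(1)$.

The amplifier may delete trusted edges, and it may try to limit its risk by attaching all new edges to a few vertices. The next lemma shows that it must nevertheless add many well-spread edges.

**Lemma 10.** *For large $d$, if $X$ satisfies (R4)–(R6) and $Y$ satisfies (V1) and (V2), then $Y\setminus X$ contains a graph $H$ with at least $m/2$ edges and maximum degree at most $\Delta$.*

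*Proof.* Let $H\subseteq Y\setminus X$ be maximal subject to the degree bound, and suppose $|H|<m/2$. Let $W$ be the set of vertices of $H$-degree $\Delta$. Then $|W|<m/\Delta$. By maximality, every edge of $Y$ that avoids $W$ lies in $X\cup H$.

At most $\sum_{w\in W}\deg_Yw$ edges of $Y$ touch $W$. By (R5), at least $\sum_{w\in W}\deg_Xw-m/10$ edges of $X$ do. Using (R4) and (V1),
$$|Y|-|X|\le|H|+2g^{0.7}|W|+m/10\le(0.6+o(1))m .$$
But (R6) and (V2) give $|Y|-|X|\ge0.7m$, a contradiction. □

The main step is to show that such a graph is likely to contain a negative edge. This needs care because $H$ is chosen after seeing $X$, and only about a $\phi=g^{-\Omega(1)}$ fraction of the vertices are free. We condition on the two transversals alternately.

**Lemma 11.** *Let $H$ be any graph determined by $\mathbf x$. Call $H$ admissible if it shares no edge with $X$, has at least $m/2$ edges, and has maximum degree at most $\Delta$. Then*
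$$\Pr[H\text{ is admissible and }H\cap(\alpha\times\beta)=\emptyset]\le e^{-4}+o(1).$$

*Proof.* The likelihood of $\mathbf x$ is $Q^{-n}$ if $X$ avoids $\alpha\times\beta$, and zero otherwise. So, given $(\mathbf x,\alpha)$, the transversal $\beta$ picks a uniform $\alpha$-free vertex in each group, independently across groups. The same holds with the sides exchanged.

Call $(\mathbf x,\alpha)$ *regular* if (R1)–(R3) hold, and define regularity of $(\mathbf x,\beta)$ symmetrically. Each pair is regular with probability $1-o(1)$.

**Conditional estimates.** Condition on a regular $(\mathbf x,\alpha)$. For distinct left vertices $a$ and $a'$, let $u_j$, $u'_j$ and $z_j$ be the fractions of the $\alpha$-free vertices of group $j$ that are adjacent in $X$ to $a$, to $a'$, and to both. Put $\eta=2\sqrt g/F\le2g^{-0.45}$. Regularity gives
$$u_j,u'_j\le\eta,\qquad\sum_jz_j\le\eta,\qquad\sum_ju_j\le\lambda\,\frac{1+g^{-1/4}}{1-g^{-1/4}}=\lambda+o(1).$$
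Let $I_a$ be the event that $a$ is $\beta$-free. Since $1-u\ge e^{-u-u^2}$ for $0\le u\le1/2$, and $\lambda\eta=o(1)$,
$$\Pr[I_a]=\prod_j(1-u_j)\ge\phi/2 .\tag{4}$$
Moreover,
$$1-u_j-u'_j+z_j\le(1-u_j)(1-u'_j)(1+4z_j).\tag{5}$$
Multiplying over $j$ gives
$$\Pr[I_a\cap I_{a'}]\le e^{4\eta}\Pr[I_a]\Pr[I_{a'}].\tag{6}$$

**Step 1: many edges of $H$ have a free right end.** Condition on a regular $(\mathbf x,\beta)$ for which $H$ is admissible. Let $Z_1$ count the edges of $H$ whose right end is $\alpha$-free. By (4) and (6) with the sides exchanged,
$$\mathbb EZ_1\ge m\phi/4,\qquad \operatorname{Var}Z_1\le(e^{4\eta}-1)(\mathbb EZ_1)^2+\Delta\,\mathbb EZ_1 .$$
Since $\Delta=o(m\phi)$, Chebyshev's inequality gives $Z_1\ge m\phi/8$ with probability $1-o(1)$.

**Step 2: many free left vertices are joined by $H$ to $\beta$.** The variable $Z_1$ is determined by $(\mathbf x,\alpha)$. Condition now on a regular $(\mathbf x,\alpha)$ for which $H$ is admissible and $Z_1\ge m\phi/8$.

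For each edge $e=(a,b)$ counted by $Z_1$, let $J_e$ be the event that $b\in\beta$ and $a$ is $\beta$-free. Let $j(b)$ be the group of $b$, and put $\omega_b=\Pr[b\in\beta]$. By (R1), $1/(2F)\le\omega_b\le2/F$. Because $(a,b)\notin X$, choosing $b$ does not prevent $a$ from being free. Hence
$$\Pr[J_e]=\omega_b\prod_{j\ne j(b)}(1-u_j)\ge\frac{\phi}{4F}.$$
The number $Z_2$ of these events that occur therefore satisfies
$$\mathbb EZ_2\ge\frac{m\phi^2}{32F}\ge16F .$$

Consider vertex-disjoint edges $e=(a,b)$ and $e'=(a',b')$. If $j(b)=j(b')$, the events $J_e$ and $J_{e'}$ are incompatible. Otherwise, applying (5) to all remaining groups gives
$$\Pr[J_e\cap J_{e'}]\le e^{4\eta}(1-\eta)^{-2}\Pr[J_e]\Pr[J_{e'}].$$
Each edge shares a vertex with at most $2\Delta$ edges, itself included. Thus
$$\operatorname{Var}Z_2\le o(1)(\mathbb EZ_2)^2+2\Delta\,\mathbb EZ_2 .$$
As $\Delta=o(F)$, we have $Z_2\ge\frac34\mathbb EZ_2$ with probability $1-o(1)$.

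Now consider distinct edges $e=(a,b)$ and $e'=(a,b')$ with the same left end. For these,
$$\Pr[J_e\cap J_{e'}]\le\Pr[J_e]\,\omega_{b'}/(1-\eta).$$
The expected number of such pairs for which both events occur is at most $(4\Delta/F)\mathbb EZ_2=o(\mathbb EZ_2)$. By Markov's inequality, there are at most $\frac14\mathbb EZ_2$ of them with probability $1-o(1)$.

Let $L$ be the set of $\beta$-free left vertices that have an $H$-neighbor in $\beta$. Its size is at least $Z_2$ minus the number of those pairs. So $|L|\ge8F$ with probability $1-o(1)$.

**Step 3: $\alpha$ meets $L$.** The set $L$ is determined by $(\mathbf x,\beta)$. Condition on a regular $(\mathbf x,\beta)$ with $|L|\ge8F$. If $L_j$ is the part of $L$ in group $j$, then
$$\Pr[\alpha\cap L=\emptyset]\le\prod_j\left(1-\frac{|L_j|}{2F}\right)\le e^{-4}.$$
Any vertex of $\alpha\cap L$ gives an edge of $H$ in $\alpha\times\beta$.

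All three steps bound events under the same joint law of $(\alpha,\beta,\mathbf x)$. A union bound over their failures and the failures of regularity completes the proof. □

Given a deterministic amplifier, let $H$ be an admissible subgraph of its output whenever one exists. By Lemmas 9–11, the amplifier passes the test with probability at most $e^{-4}+o(1)$. For large $d$, its error at $m=2048g^2=O(K/\log K)$ is therefore at least $0.9$ on some instance.

### 4.3 Proof of Theorem 1

Take
$$d=\min\left\{\lfloor1/(100\gamma^2)\rfloor,\ \lfloor n/\log^7n\rfloor\right\}.$$
This is as large as required, and both constructions have margin at least $\gamma$. Also,
$$\log^7d\le K\le\max\{200\gamma^2n,\ 2\log^7n\}.$$
Use Section 4.1 if $K\ge d^2$, and Section 4.2 otherwise. In either case the error is at least $0.9$ at some gain
$$m_0=O(K/\log K)=O\left(\frac{\gamma^2n}{[\log(\gamma^2n)]_1}+\log^7n\right).$$
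Discarding outputs cannot increase the error, so the same holds for every $m\ge m_0$. □

## 5 A SINGLE EXTRA EXAMPLE

For Theorem 3, every unseen point must be negative with constant probability. We make each point a set of logarithmic size, and allow so few sets that none can be assembled from pieces of the trusted examples.

*Proof of Theorem 3.* Choose a prime $q=\Theta(\gamma^{-2}/\log(1/\gamma))$ such that $k=\lceil100\log_2q\rceil$ satisfies $50kq\le\gamma^{-2}$. For small $\gamma$ we have $k\le q$. Assume $10\le n\le q/360$. In this proof, $o(1)$ refers to $\gamma\to0$.

Let $V=[k]\times\mathbb F_q$. The points are the $q^3$ graphs of polynomials of degree at most two, evaluated at $k$ distinct field elements. Two distinct points share at most two vertices, and each vertex lies in a $1/q$ fraction of the points. Let $\mathsf B$ spread mass $1/2$ uniformly over the points and put mass $1/2$ on $\star$.

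For $T\subseteq V$, a point is positive if it avoids $T$. Let $s(T)$ be the fraction of positive points, and let $\mathsf S$ be uniform on them. Call $T$ *valid* if $|T|\le2q$ and $s(T)\ge1/6$. By Lemma 6, a valid $T$ gives an instance with margin $\gamma$ and weight $p=s(T)/2\in[1/12,1/2]$.

**The prior.** Let $\pi_0$ include each vertex in $T$ independently with probability $1/k$. Draw $T$ from
$$\pi(T)\propto\pi_0(T)\,s(T)^n .$$
By Jensen's inequality, the normalizing constant is at least $(1-1/k)^{kn}\ge3^{-n}$. Hence, by (1),
$$\pi(T\text{ is not valid})\le3^n\big(6^{-n}+2e^{-q/3}\big)\le2^{-10}+o(1).$$
The factor $s(T)^n$ cancels the normalization in the likelihood of the sample. The posterior is therefore $\pi_0$ conditioned on $T$ avoiding the observed vertices. In particular, each unobserved vertex lies in $T$ independently with probability $1/k$.

**Every new point is mostly unobserved.** Fix a valid $T$ and a point $y$. The variables $\frac12|x_i\cap y|\,\mathbf 1[x_i\ne y]$ are independent and lie in $[0,1]$. Their sum has mean at most $3nk/q\le k/120$. By (1), it reaches $k/20$ with probability at most $q^{-5}$. Except with probability $q^{-2}$, every point outside the sample thus has at least $0.9k$ unobserved vertices.

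**The test.** Accept an output if it consists of $n+1$ distinct positive points. For valid $T$, a genuine sample passes with probability $1-O(n^2/q^3)=1-o(1)$.

A passing output must contain a point outside the trusted sample. If that point has $0.9k$ unobserved vertices, its posterior probability of being positive is at most $e^{-0.9}$. So the probability that $T$ is valid and the amplifier passes is at most $e^{-0.9}+o(1)$. For some valid $T$, the amplifier therefore passes with probability at most $0.41$, and its error exceeds $1/2$. □

## 6 CONCLUSION AND OPEN PROBLEMS

For small margins, constant mixing weight and $n\ge\gamma^{-2}\log^8(1/\gamma)$, the filter of DFF is a worst-case optimal way to enlarge a trusted dataset, up to a constant factor. Its gain of $\Theta(\gamma^2n/\log(\gamma^2n))$ examples cannot be improved by more bulk data or by editing the trusted examples.

Two gaps remain. First, we place the threshold for one extra example between $c\gamma^{-2}/\log(1/\gamma)$ and $C\gamma^{-2}$, and the lower bound assumes that $p$ is not disclosed. We do not know whether amplification can save this logarithm on every instance. Second, Theorem 4 and Proposition 7 differ by a logarithm in their dependence on the bulk sample size.

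## REFERENCES

N. Alon. Independence numbers of locally sparse graphs and a Ramsey type problem. *Random Structures & Algorithms*, 1996.

Anonymous. Dimension-free data filtering. Under review, *ICLR*, 2027.

B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. In *ICML*, 2020.

B. Axelrod, S. Garg, Y. Han, V. Sharan, and G. Valiant. On the statistical complexity of sample amplification. *Annals of Statistics*, 2024.

N. Bansal, M. C. Caro, and G. Mahajan. Cloning is as hard as learning for stabilizer states. *arXiv*, 2604.15269, 2026.

F. Denis. PAC learning from positive statistical queries. In *ALT*, 1998.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

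B. Liu, W. S. Lee, P. S. Yu, and X. Li. Partially supervised classification of text documents. In *ICML*, 2002.

F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. *arXiv*, 2507.07354, 2025.

N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

## A MISSING PROOFS FROM SECTION 4

*Proof of Lemma 9.* Fix $(\alpha,\beta)$.

**Counting distinct edges.** Let $D_N$ be the number of distinct values among $N\le2n$ uniform draws from $Q$ points. Resampling one draw changes $D_N$ by at most one, and changes it with probability at most $2N/Q$. The Efron–Stein inequality gives
$$\operatorname{Var}D_N\le N^2/Q\le4\lambda^2g^2=o(m^2).$$
Also,
$$\mathbb ED_{n+m}-\mathbb ED_n\ge m(1-2n/Q)\ge0.9m .$$
Chebyshev's inequality now proves (R6) and (V2).

**Poissonization.** For the remaining properties, replace the sample size $N\in\{n,n+m\}$ by a Poisson variable with mean $N$. This variable equals $N$ with probability at least $1/(e\sqrt N)$, and $N\le2d^3$. It is therefore enough to prove failure probability $d^{-\omega(1)}$ in the Poisson model.

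In that model, positive edges appear independently. Each appears in $X$ with probability $\rho\le\lambda/d$, and in $Y$ with probability between $\rho$ and $\rho+m/Q$. We apply (1) to each count.

*(R1).* A right vertex in $\beta$ is always $\alpha$-free. The other right vertices are $\alpha$-free independently, each with probability $(1-\rho)^d=\phi$. The count in a group has mean $F$. It deviates by $g^{-1/4}F$ with probability at most $2\exp(-g^{0.45}/3)$.

*(R2).* A vertex of $\alpha$ has no $\alpha$-free neighbors. For $a\notin\alpha$, the events that $(a,b)\in X$ and $b$ is $\alpha$-free are independent over $b$. Their count has mean $\rho dF\le\lambda F$. Since $\lambda\ge1$, the same tail bound applies.

*(R3).* The two counts have means at most $dg\rho^2\le\lambda^2$ and $g\rho\le\lambda$, because $g\le d$. Each exceeds $\sqrt g$ with probability at most $2^{-\sqrt g}$.

*(R4) and (V1).* Every expected degree lies between $dg\rho-\lambda$ and $dg\rho+dgm/Q$, and $dgm/Q=O(1)$. In particular, it is at most $2\lambda g$. A deviation of $g^{0.7}/2$ has probability at most $2\exp(-g^{0.4}/(24\lambda))$.

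Each of these bounds is at most $\exp(-g^{0.35})$ for large $d$. There are $d^{O(1)}$ counts, and $\log d\le g^{1/3}$. Their total failure probability is thus $d^{-\omega(1)}$.

*(R5).* A fixed set of at most $m/\Delta=O(g^{5/4})$ vertices spans
$$O(g^{5/2}\lambda/d)=O(g^{3/2}\lambda)=o(m)$$
edges in expectation. It spans more than $m/10$ edges with probability at most $2^{-m/10}$. There are only $\exp(O(g^{5/4}\log d))=\exp(o(m))$ such sets, so a union bound finishes the proof. □

## B MISSING PROOFS FROM SECTION 1.1

*Proof of Theorem 4.* Let $d=\lfloor1/(25\gamma^2)\rfloor$, so that $N_{\mathsf B}\ge2d$. Choose disjoint uniformly random sets $P,T\subseteq[G]$ with $|P|=Q$ and $|T|=d$. Let $\mathsf S$ be uniform on $P$. Let $\mathsf B$ give weight $p$ to $\mathsf S$, mass $1/N_{\mathsf B}$ to each point of $T$, and the remainder to $\star$. Lemma 6 gives margin $\gamma$.

We take $Q$ and $G/Q$ arbitrarily large, and $o(1)$ refers to this limit. The test accepts $n+m$ distinct points of $P$. A genuine sample passes with probability $1-o(1)$. Also, with probability $1-o(1)$, no point of $P$ occurs twice in the amplifier's combined input.

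Let $N_1$ count the points of $T$ that occur exactly once in the bulk sample. A given point does so with probability $(1-1/N_{\mathsf B})^{N_{\mathsf B}-1}\ge1/e$. Two given points both do so with probability $(1-1/N_{\mathsf B})(1-2/N_{\mathsf B})^{N_{\mathsf B}-2}$, which tends to $e^{-2}$ as $N_{\mathsf B}\to\infty$. For small $\gamma$, Chebyshev's inequality gives $N_1\ge d/4$ with probability at least $0.99$.

Let $N_2$ count the bulk draws from $P$, so that $\mathbb EN_2=pN_{\mathsf B}$. Condition on the input, on $(N_1,N_2)$, and on the absence of repeats from $P$. There are $N_1+N_2$ points other than $\star$ that occur exactly once in the bulk sample. Every way of assigning $N_2$ of them to $P$ has the same prior probability and the same likelihood. Hence any $m$ of them lie in $P$ with probability at most
$$\left(\frac{N_2}{N_1+N_2}\right)^m\le\frac{N_2}{mN_1}.$$

A passing output contains $m$ points of $P$ outside the trusted sample. The chance that it contains a point of $P$ absent from the whole input is $o(1)$. So the amplifier passes with probability at most
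$$\frac{4pN_{\mathsf B}}{md}+0.01+o(1).$$
This is at most $0.05+o(1)$ when $m\ge100pN_{\mathsf B}/d$, which proves the theorem. □

*Proof of Theorem 5.* Let $d=\lfloor1/(25\gamma^2)\rfloor$ and $g=\lceil10\max\{n/d,\sqrt n\}\rceil$. Take $\Omega=\{\pm1\}\times[d]\times[g]$. Let $h$ be the first coordinate on $\Omega$, and zero elsewhere.

For $\sigma\in\{\pm1\}$, let the negative set be a uniform transversal of the copy $\{\sigma\}\times[d]\times[g]$. It has density $\epsilon=1/(2g)$. Use Lemma 6 and the common bulk, which is the same for both signs. Then
$$\mathbb E_{\mathsf S}h=-\frac{\sigma\epsilon}{1-\epsilon}.$$

For each sign, the calculation (3) applies with this value of $\epsilon$. Since $2n\epsilon/d\le1/10$, it gives
$$\chi_n\le\exp(2n/g^2)\le e^{0.02}.$$
Averaged over the transversal, the law of the trusted sample is thus within total variation distance $\frac12\sqrt{e^{0.02}-1}<0.075$ of uniform. The laws for the two signs are within $0.15$ of each other.

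An estimate with error at most $\epsilon$ determines $\sigma$. Every estimator therefore has error greater than $\epsilon$ with average probability at least $(1-0.15)/2>0.4$. Finally, $\epsilon\ge c\min\{n^{-1/2},1/(\gamma^2n)\}$. □
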